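# Bayesian networks that survive every lumping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merging states of a Bayesian network usually destroys its factorisation. We ask which networks keep it whichever states are merged. Voter networks, in which every vertex copies a random parent or draws a fresh state, do so with reduced conditional distributions that are independent of the prior. For networks with full support, no constant conditional distribution, indegree at most $d$ and at least $d+2$ states, we determine exactly the directed acyclic graphs on which voter networks, with signed weights allowed, are the only examples. They are the graphs without shortcuts and diamonds. On every graph it suffices to test the lumpings that remove at most $d$ states, and this bound is sharp. Without a bound on the indegree, every family of nontrivial lumpings is the set of valid ones for some network. For a fixed prior, we answer the question on trees.

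## 1. Introduction

A Bayesian network (BN) describes a random vector $(X_v)_{v\in V}$ by a directed acyclic graph (DAG) $\mathcal G=(V,E)$ and one conditional probability distribution (CPD) per vertex. Suppose that all variables take values in one finite set $\mathcal A$, and that a surjection $f:\mathcal A\to\mathcal B$ is applied at every vertex. Hoessly [5] distinguishes three senses in which $(U_v)_{v\in V}=(f(X_v))_{v\in V}$ can inherit the structure of the network:

- (D1) It factorises over $\mathcal G$.
- (D2) It factorises over $\mathcal G$ for every prior on the source nodes.
- (D3) In addition, its CPDs do not depend on that prior.

In [5] the map $f$ is given. In applications it is often a matter of convention, and two analysts may group the same categories differently. This suggests the following question.

> *Which BNs can be reduced by every $f$?*

One family is easy to find. If each vertex either copies a randomly chosen parent or draws a fresh state, the reduced vector follows the same rule. We call these *voter networks*, after the voter model [6], and we allow signed copying weights.

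Our main result, Corollary 12, says when there is no other nondegenerate family for (D3). Given at least $d+2$ states, where $d$ is the maximal indegree, this happens exactly when $\mathcal G$ contains neither of the following:

- a *shortcut*, i.e. an edge $s\to v$ together with a longer directed path from $s$ to $v$;
- a *diamond*, i.e. two paths $t\to u_1\to v$ and $t\to u_2\to v$ with $u_1\ne u_2$.

If parents can only attract their children to their own state, diamonds are harmless and shortcuts are the only obstruction.

We also show, for each of the three notions, that only reductions with $|\mathcal A|-|\mathcal B|\le d$ need to be tested (Theorem 4). This leads to a complete answer for (D1) on trees (Theorem 9), where further families appear.

### 1.1. Previous approaches

Burke and Rosenblatt [1] asked our question for stationary Markov chains and found the transition matrices $\lambda I+(1-\lambda)\Pi$, where $\Pi$ has identical rows. In phylogenetics these define the equal input model. Casanellas and Steel [2, Proposition 2] note that this model on a tree is preserved by every partition of the states. Corollary 13 gives a converse.

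For a single CPD, commuting with all reductions is a form of McConway's marginalisation property, which characterises linear opinion pools [9]. So it is to be expected that the Kemeny–Snell condition [7], imposed at every vertex and for every $f$, yields voter networks.

The difficulty is that (D3) is weaker than this condition. By [5, Theorems 16 and 17], the condition is sufficient for (D3), and necessary at vertices of depth one. Hence it is also necessary when all CPDs coincide [5, Corollary 19]. At a deeper vertex, the prior need not control the joint law of the parents. We treat arbitrary depth and unrelated CPDs, and find that the answer depends on the graph.

Conditions for a prescribed reduction are given in [3] for a single vertex of a BN, in [4] for Markov random fields, and in [5, Theorems 10 and 15] for (D1) and (D3). The proof of Theorem 4 combines cross-product identities of the kind used in [5] with Möbius inversion over partitions. We are not aware of earlier versions of Theorems 4, 5, 9, 10 or 11.

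### 1.2. Content

Notation is fixed in §2, and the results are in §3. Reversible trees, non-homogeneous chains and small state spaces are treated in §4, and §5 lists what remains open. The proof of one lemma is postponed to Appendix A.

## 2. Preliminaries

### 2.1. Graph theory and notation for DAGs

All DAGs are finite. We write $pa(v)$ for the parents of $v$, $V_s$ for the sources and $V_p=V\setminus V_s$. We fix a topological order and let $I(v)$ be the set of vertices preceding $v$.

In a DAG without shortcuts, no parent of a vertex is an ancestor of another of its parents. In particular, a directed path contains at most one parent of any vertex.

### 2.2. Notations

Throughout, $k=|\mathcal A|\ge3$. We identify a reduction $f:\mathcal A\to\mathcal B$ with the partition of $\mathcal A$ into its fibres. Its *rank* is $|\mathcal A|-|\mathcal B|$, and its *cells* in $\mathcal A^W$ are the fibres of the coordinatewise map $\mathcal A^W\to\mathcal B^W$. We write $\sigma\le\pi$ if $\sigma$ refines $\pi$.

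The reduction $f_{ij}$ merges the states $i\neq j$ and nothing else. The partition into singletons and the partition with one block are called *trivial*.

### 2.3. Bayesian networks and their lumpings

As in [5], all BNs have full support. For $v\in V_p$ put
$$K_v(y\mid x)=\mathbb P(X_v=y\mid X_{pa(v)}=x)>0 .$$
A *prior* is a family $\alpha=(\alpha_s)_{s\in V_s}$ of distributions on $\mathcal A$, not necessarily positive. Under $\mathbb P_\alpha$ the sources are independent with these laws, and the CPDs $K_v$ are unchanged.

**Definition 1** ([5]). A reduction $f$ satisfies (D1) if $U$ factorises over $\mathcal G$ under $\mathbb P$, and (D2) if it does so under every $\mathbb P_\alpha$. It satisfies (D3) if there are CPDs $Q_v$ such that, for all $\alpha$ and all $b\in\mathcal B^V$,
$$\mathbb P_\alpha(U=b)=\prod_{s\in V_s}\alpha_s(f^{-1}(b_s))\prod_{v\in V_p}Q_v(b_v\mid b_{pa(v)}).$$

Trivial reductions satisfy (D3). Since a source is independent of all preceding vertices, the chain rule gives the following criterion.

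**Lemma 2.** *A reduction satisfies (D3) if and only if, for every $v\in V_p$, the probability*
$$\mathbb P_\alpha(U_v=b_v\mid U_{I(v)}=b_{I(v)}),\tag{1}$$
*wherever defined, is a function of $(b_v,b_{pa(v)})$ that does not depend on $\alpha$. For (D2) the function may depend on $\alpha$, and for (D1) only the given prior is considered.*

If the requirement for (D3) is met at a vertex $v$, we call $f$ *admissible at $v$*.

**Definition 3.** A CPD is a *voter CPD* if
$$K_v(y\mid x)=\nu_v(y)+\sum_{u\in pa(v)}\lambda_{uv}\mathbf 1\{x_u=y\}\tag{2}$$
for real numbers $\nu_v(y)$ and $\lambda_{uv}$. A BN is

- a *voter network* if all its $K_v$ are voter CPDs;
- *nondegenerate* if no $K_v(\cdot\mid x)$ is constant in $x$;
- *attractive* if changing one coordinate of $x$ to $y$ never decreases $K_v(y\mid x)$.

In (2), full support gives $\nu_v(y)+\sum_{u\in J}\lambda_{uv}>0$ for every $J\subseteq pa(v)$, including $J=\emptyset$. A voter network is attractive exactly when its weights $\lambda_{uv}$ are nonnegative.

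For a fibre $F$ of $f$, a voter CPD has
$$K_v(F\mid x)=\nu_v(F)+\sum_u\lambda_{uv}\mathbf 1\{x_u\in F\},$$
which depends only on $f(x)$. Hence every reduction is admissible at a vertex with a voter CPD.

Nondegeneracy excludes vertices that behave like sources whose prior cannot be changed. It does not require a vertex to depend on all of its parents.

## 3. Results

We first study the set of all valid reductions of a BN in §3.1. Two lemmas on voter networks follow in §3.2. The question is then answered for (D1) on trees in §3.3 and for (D3) in §3.4.

### 3.1. Generalities on the set of reductions

**Theorem 4.** *Consider a BN with maximal indegree $d$, a partition $\pi$, and one of the properties (D1), (D2), (D3). If every $\sigma\le\pi$ of rank at most $d$ has this property, then so does $\pi$.*

*In particular, all reductions have the property as soon as those of rank at most $d$ do. There are at most $k^{2d}$ of these.*

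*Proof.* Fix $v\in V_p$, and put $S=pa(v)$ and $R=I(v)\setminus S$. For priors $\alpha,\alpha'$ and sets $B\subseteq\mathcal A$ and $D,D'\subseteq\mathcal A^R$, define on $\mathcal A^S\times\mathcal A^S$
$$M(x,x')=\mathbb P_\alpha(X_S=x,X_R\in D)\,\mathbb P_{\alpha'}(X_S=x',X_R\in D')\,\big(K_v(B\mid x)-K_v(B\mid x')\big).$$
For $C\subseteq\mathcal A^S$, the equation
$$\sum_{x,x'\in C}M(x,x')=0\tag{3}$$
is obtained by clearing denominators in
$$\mathbb P_\alpha(X_v\in B\mid X_S\in C,X_R\in D)=\mathbb P_{\alpha'}(X_v\in B\mid X_S\in C,X_R\in D'),$$
and it holds automatically if a denominator vanishes.

By Lemma 2, a partition satisfies (D3) if and only if (3) holds for all $v$, all $\alpha,\alpha'$ and all its cells $B,C,D,D'$. For (D2) one restricts to $\alpha=\alpha'$, and for (D1) to the given prior. Since $M$ is additive in each of $B,D,D'$, equation (3) then also holds when these three sets are unions of cells.

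Now fix cells $B,C,D,D'$ of $\pi$ and an allowed pair of priors. Let $\langle x,x'\rangle$ be the finest partition in which $x_u$ and $x'_u$ share a block for each $u\in S$. Its rank is at most $d$, and it refines $\pi$ when $x,x'\in C$. Put
$$m(\tau)=\sum_{x,x'\in C:\ \langle x,x'\rangle=\tau}M(x,x').$$

Let $\sigma\le\pi$ have rank at most $d$. We have $\langle x,x'\rangle\le\sigma$ exactly when $x$ and $x'$ lie in one cell of $\sigma$. Moreover, $B,C,D,D'$ are unions of cells of $\sigma$. The assumption therefore gives
$$\sum_{\tau\le\sigma}m(\tau)=\sum_{\substack{C'\subseteq C\\ C'\text{ a cell of }\sigma}}\ \sum_{x,x'\in C'}M(x,x')=0 .$$
By induction on the rank, $m(\sigma)=0$ for all these $\sigma$. Summing over them gives (3) for $\pi$.

Finally, every partition of rank at most $d$ is generated by $d$ ordered pairs of states, which gives the count. ∎

The bound $d$ cannot be lowered, and without it nothing can be said.

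**Theorem 5.**

1. *For every nontrivial partition $\pi$ of rank $d$, there is a BN of maximal indegree $d$ in which $\pi$ violates (D1) and every partition of smaller rank satisfies (D3).*
2. *Let $\mathcal F$ be any family of partitions of $\mathcal A$ containing the trivial ones. There is a BN in which the members of $\mathcal F$ satisfy (D3) and all other partitions violate (D1).*

*Proof.* Fix a nontrivial $\pi$ of rank $d$. Spanning trees of its blocks give words $p\ne p'$ in $\mathcal A^d$ with $\langle p,p'\rangle=\pi$. For each pair $e=\{a,a'\}$ separated by $\pi$, choose an order and put $\psi_e=\mathbf 1_a-\mathbf 1_{a'}$. Fix one such pair $e_0$ and a set $\mathcal E$ of such pairs.

Take a source $s$ with children $Z=\{z_1,\dots,z_d\}$ and $u_e$, $e\in\mathcal E$, all uniform regardless of $X_s$. Add a vertex $w$ whose parents are $Z$ and the $u_e$, and a last vertex $v$ with parents $Z$. Set
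$$K_w(y\mid x)=\frac1k\Big(1+\frac12\psi_{e_0}(y)\mathbf 1\{x_Z=p\}\prod_{e\in\mathcal E}\psi_e(x_{u_e})\Big),$$
$$K_v(y\mid x)=\frac1k\Big(1+\frac12\psi_{e_0}(y)\mathbf 1\{x_Z=p'\}\Big).$$
As $X_s$ is independent of everything else, every partition $\sigma$ is admissible at all non-source vertices other than $v$.

Condition on $U_{I(v)}$, and let $C$ be the cell of $X_Z$. Let $\eta$ be half the product of the average of $\psi_{e_0}$ on the block of $X_w$ and the averages of the $\psi_e$ on the blocks of the $X_{u_e}$. The conditional law of $X_Z$ on $C$ is proportional to $1+\eta\mathbf 1\{x=p\}$. The conditional law of $X_v$ is therefore determined by
$$\mathbb P(X_Z=p'\mid U_{I(v)})=\frac{\mathbf 1\{p'\in C\}}{|C|+\eta\mathbf 1\{p\in C\}}.\tag{4}$$

If $\pi\not\le\sigma$, no cell contains both $p$ and $p'$. Then (4) depends only on $C$, and $\sigma$ satisfies (D3).

If $\sigma=\pi$, one cell contains both words, and $\eta$ takes both signs. The probability that $X_v$ lies in the block of the first element of $e_0$ is strictly increasing in (4). So $\pi$ violates (D1). Taking $\mathcal E=\emptyset$ proves the first statement.

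For the second, let $\mathcal E$ contain all pairs separated by $\pi$. If $\sigma>\pi$, some $\psi_e$ has average zero on every block of $\sigma$. Then $\eta=0$ always, and $\sigma$ satisfies (D3). Thus $\pi$ is the only partition that fails. The disjoint union of these networks over all $\pi\notin\mathcal F$, together with an isolated vertex, has the required property. ∎

### 3.2. General observations

Conditioning a voter network on its reduction cuts every edge whose ends have different reduced states.

**Lemma 6.** *Suppose that all non-source vertices of $I(v)$ have voter CPDs. Given an event $\{U_{I(v)}=b\}$ of positive $\mathbb P_\alpha$-probability, $X_{I(v)}$ again factorises over the induced DAG. Each source has its prior conditioned on its fibre, and a non-source vertex $w$ has the CPD*
$$\frac{\nu_w(y)+\sum_{t\in pa(w):\,b_t=b_w}\lambda_{tw}\mathbf 1\{x_t=y\}}{\nu_w(f^{-1}(b_w))+\sum_{t\in pa(w):\,b_t=b_w}\lambda_{tw}},\qquad y\in f^{-1}(b_w).$$

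*Proof.* On the cell $f^{-1}(b)$, the numerator equals $K_w(y\mid x)$. The denominator is its sum over $y\in f^{-1}(b_w)$ and does not depend on $x$. So the product of the stated priors and CPDs is a probability distribution on the cell proportional to $\mathbb P_\alpha$. ∎

We can therefore switch edges on and off by conditioning. For $f=f_{ij}$ this leads to the following two-state model.

Let $\mathcal H$ be a DAG without shortcuts. Let $T$ be a nonempty set of vertices, none an ancestor of another, and let $N$ be the set of their strict ancestors. Each edge has a weight $\lambda_{tw}\ne0$. Each non-source vertex has numbers $\nu_w(0),\nu_w(1)$ such that $\nu_w(\varepsilon)+\sum_{t\in J}\lambda_{tw}>0$ for $\varepsilon=0,1$ and all $J\subseteq pa(w)$.

A *setting* consists of a set $W\subseteq N$ of *active* vertices and a law on $\{0,1\}$ for each source in $W\cup T$. It defines binary variables $(\xi_w)_{w\in W\cup T}$, with independent sources and with the CPDs
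$$\mathbb P(\xi_w=1\mid\xi_{W\cap pa(w)})=\frac{\nu_w(1)+\sum_{t\in W\cap pa(w)}\lambda_{tw}\xi_t}{\nu_w(0)+\nu_w(1)+\sum_{t\in W\cap pa(w)}\lambda_{tw}}\tag{5}$$
at the other vertices.

**Lemma 7.**

1. *If $T=\{u\}$, then $\mathbb P(\xi_u=1)$ is not the same in all settings.*
2. *Let $|T|\ge2$. Assume that no vertex has two children in $T$, or that all weights are positive. If*
$$\beta\,\mathbb P(\xi_T\equiv1)+\gamma\,\mathbb P(\xi_T\equiv0)$$
*has the same value in all settings, then $\beta=\gamma=0$.*

The proof is in Appendix A.

### 3.3. Results for (D1)

Let $\mathcal G$ be a tree directed away from a root. A *step* is an ordered pair $(v,w)$ of adjacent vertices, with or against the direction of the edge.

**Definition 8.** For a pair of states $\{i,j\}$ and a step $(v,w)$, put
$$\Delta_{vw}(y)=\mathbb P(X_w=y\mid X_v=i)-\mathbb P(X_w=y\mid X_v=j).$$
The step *reveals* $\{i,j\}$ if $\Delta_{vw}(y)\neq0$ for some $y\notin\{i,j\}$. It *relays* $\{i,j\}$ if $\Delta_{vw}$ is a nonzero multiple of $\mathbf 1_i-\mathbf 1_j$.

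A *leak* of $\{i,j\}$ is a path of positive length in the undirected tree whose last step reveals the pair and whose other steps relay it.

**Theorem 9.** *A BN on a rooted tree satisfies (D1) for every reduction if and only if no pair of states has two leaks that leave the same vertex along different edges.*

*Proof.* By Theorem 4 it suffices to consider $f=f_{ij}$. The *branches* at $v$ are the components of the tree with $v$ removed. A vector $U$ factorises over the tree if and only if, for each $v$, its restrictions to the branches at $v$ are independent given $U_v$. This follows from the equivalence of factorisation with the local and global Markov properties [8, Theorem 3.27].

Let $\Lambda_{vw}(x)$ be the law, given $X_v=x$, of $U$ on the branch containing the neighbour $w$. We claim that $\Lambda_{vw}(i)\ne\Lambda_{vw}(j)$ if and only if some leak begins with $(v,w)$.

Put $\Gamma(y)=\bigotimes_{w'}\Lambda_{ww'}(y)$, where $w'$ runs over the neighbours of $w$ other than $v$. Then
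$$\Lambda_{vw}(i)-\Lambda_{vw}(j)=\sum_{y\notin\{i,j\}}\Delta_{vw}(y)\,\delta_{f(y)}\otimes\Gamma(y)+\delta_{f(i)}\otimes\big(\Delta_{vw}(i)\Gamma(i)+\Delta_{vw}(j)\Gamma(j)\big).$$
The terms have disjoint supports, so the difference is nonzero if the step reveals. Otherwise $\Delta_{vw}(i)=-\Delta_{vw}(j)$. The difference is then nonzero exactly when the step relays and $\Lambda_{ww'}(i)\ne\Lambda_{ww'}(j)$ for some $w'$. The claim follows by induction on the size of the branch.

If $U_v\neq f(i)$, then $U_v$ determines $X_v$ and the branches are independent. Given $U_v=f(i)$, their joint law is
$$p\bigotimes_w\Lambda_{vw}(i)+(1-p)\bigotimes_w\Lambda_{vw}(j)$$
for some $0<p<1$. This is a product if the two terms differ in at most one factor.

For the converse we use the computation behind weak transitivity for a binary variable [10]. The joint law of two branches $w,w'$ minus the product of their marginals equals
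$$p(1-p)\big(\Lambda_{vw}(i)-\Lambda_{vw}(j)\big)\otimes\big(\Lambda_{vw'}(i)-\Lambda_{vw'}(j)\big).$$
This is nonzero if both factors differ. Together with the claim, this proves the theorem. ∎

### 3.4. Results for (D3)

**Theorem 10.** *Consider a nondegenerate BN with maximal indegree $d$ and $k\ge d+2$ states, on a DAG without shortcuts. Assume that the DAG has no diamond or that the BN is attractive. The following are equivalent:*

1. *Every reduction satisfies (D3).*
2. *Every reduction $f_{ij}$ satisfies (D3).*
3. *The BN is a voter network.*

*Proof.* By §2.3, the third statement implies the first, which contains the second. Assume the second. We proceed along the topological order. Let $v\in V_p$ and $S=pa(v)$, and suppose that all non-source vertices of $I(v)$ have voter CPDs.

Let $\mathcal H$ be the DAG on $I(v)$ formed by the edges of nonzero weight. It has no shortcuts. By nondegeneracy, its sources are sources of $\mathcal G$.

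*Step 1: passing to the two-state model.* Fix states $i\ne j$, a nonempty set $T\subseteq S$, a word $z\in(\mathcal A\setminus\{i,j\})^{S\setminus T}$ and a state $y\notin\{i,j\}$. Identify $i$ with $1$ and $j$ with $0$. We claim that
$$\mathbb E\,K_v(y\mid \xi_T,z)\quad\text{has the same value in all settings.}\tag{6}$$

Take $f=f_{ij}$ and a setting with active set $W$. As there are no shortcuts, $W\cap S=\emptyset$. Let $b$ equal $f(i)$ on $W\cup T$, equal $f(z)$ on $S\setminus T$, and equal $f(y)$ on the rest of $I(v)$. Give the sources in $W\cup T$ the priors of the setting, and give the other sources uniform priors.

The event $\{U_{I(v)}=b\}$ has positive probability. By Lemma 6, $X_{W\cup T}$ has the law of $\xi$ given this event. Hence the expectation in (6) equals $\mathbb P_\alpha(U_v=f(y)\mid U_{I(v)}=b)$. Since $b_S$ does not depend on the setting, Lemma 2 gives (6).

Lemma 7 applies to this model. If $\mathcal G$ has no diamond, no vertex has two children in $T$. If the BN is attractive, all weights of $\mathcal H$ are positive.

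*Step 2: parents in distinct states.* For $|T|=1$, (6) and Lemma 7(1) show that $K_v(y\mid x)$ is unchanged when a state occurring once in $x$ is replaced by an unused state, provided that neither state is $y$.

Such replacements connect all injective words of length $m$ over an alphabet with more than $m$ letters. Indeed, one can correct the positions in turn, first freeing the required letter if it is in use. As $k-1>|S|$, there are numbers $\nu(y)$ and $\lambda_u(y)$ such that
$$K_v(y\mid x)=\nu(y)+\sum_{u\in S}\lambda_u(y)\mathbf 1\{x_u=y\}\qquad\text{for all injective }x\in\mathcal A^S.$$
Summing over $y$ gives $\sum_y\nu(y)+\sum_u\lambda_u(x_u)=1$. Comparing injective words that differ only at $u$ shows that $\lambda_u(y)=\lambda_u$ does not depend on $y$.

*Step 3: parents in equal states.* For all $x\in\mathcal A^S$, put
$$r(y\mid x)=K_v(y\mid x)-\nu(y)-\sum_u\lambda_u\mathbf 1\{x_u=y\}.$$
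Then $\sum_yr(y\mid x)=0$. Also, (6) holds for $r$, because the subtracted terms do not depend on $\xi_T$. We show that $r(\cdot\mid x)=0$ by downward induction on the number of distinct states in $x$. Step 2 covers injective $x$.

Suppose that a state $i$ occupies exactly the set $T$ of positions of $x$, where $|T|\ge2$. Choose an unused state $j$, and let $x'$ be $x$ with every $i$ replaced by $j$. If $\xi_T$ is not constant, the word $(\xi_T,x_{S\setminus T})$ has more distinct states than $x$, so $r$ vanishes there. Thus, for $y\notin\{i,j\}$,
$$r(y\mid x)\,\mathbb P(\xi_T\equiv1)+r(y\mid x')\,\mathbb P(\xi_T\equiv0)$$
is the same in all settings. Lemma 7(2) gives $r(y\mid x)=0$.

Repeating the argument with a second unused state gives $r(j\mid x)=0$. Summing over $y$ then gives $r(i\mid x)=0$. So $K_v$ is a voter CPD. ∎

Every occurrence of either forbidden configuration produces an exception.

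**Theorem 11.** *Let $k\ge3$. If $\mathcal G$ has a shortcut or a diamond, there is a nondegenerate BN on $\mathcal G$ that satisfies (D3) for every reduction and is not a voter network. If $\mathcal G$ has a shortcut, this BN can be chosen attractive.*

*Proof.* Fix $a\in\mathcal A$. Sources are uniform, and all CPDs not specified below are voter CPDs with positive weights. In each construction only $K_v$ is not a voter CPD. So only admissibility at $v$ has to be checked, and Lemma 6 is available.

*Shortcut.* Let $s\to v$ and $s=z_0\to z_1\to\dots\to z_n=u\to v$ with $n\ge1$. Put
$$K_{z_l}(y\mid x)=\frac1{2k}+\frac12\mathbf 1\{y=x_{z_{l-1}}\}\quad(1\le l\le n),\qquad K_v(y\mid x)=\frac1{2k}+\frac12\mathbf 1\{y=g(x)\},$$
where $g(x)=a$ if $x_u=a$, and $g(x)=x_s$ otherwise.

If $g(x)=y$, this remains true after a coordinate is changed to $y$. So the BN is attractive. For $x_s\ne y$, moving $x_u$ from another state to $y$ increases $K_v(y\mid x)$ by $1/2$ if $y=a$, and by $0$ otherwise. Hence $K_v$ is not a voter CPD.

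Condition on $U_{I(v)}=b$. If $b_s=b_u$, then $f(g(X))=b_s$. If $b_s\ne b_u$, take the last $l$ with $b_{z_{l-1}}\neq b_{z_l}$. By Lemma 6, $X_{z_l}$ is uniform on $f^{-1}(b_u)$. The subsequent conditioned CPDs preserve this law, so $X_u$ is uniform on its fibre. In both cases the law of $f(g(X))$, and hence (1), is determined by $b_s$ and $b_u$.

*Diamond.* Let $t\to u_1\to v$ and $t\to u_2\to v$. Take the voter CPDs
$$K_{u_1}(y\mid x)=\frac{2+\mathbf 1\{y=x_t\}}{2k+1},\qquad K_{u_2}(y\mid x)=\frac{2+\mathbf 1\{y=a\}-\mathbf 1\{y=x_t\}}{2k}.$$
For every set $F\ni a$, whether or not $x_t\in F$,
$$K_{u_1}(F\mid x)\,K_{u_2}(F\mid x)=\frac{2|F|(2|F|+1)}{2k(2k+1)}.$$
Apply this to $\{a\}$ and to the fibre $F$ containing $a$. By Lemma 6,
$$\mathbb P_\alpha(X_{u_1}=X_{u_2}=a\mid U_{I(v)}=b)=\frac{3\cdot\mathbf 1\{b_{u_1}=b_{u_2}=f(a)\}}{|F|(2|F|+1)}.$$
Let $K_v(\cdot\mid x)$ be one positive distribution if $x_{u_1}=x_{u_2}=a$, and a different one otherwise. By the last formula, every $f$ is admissible at $v$. This CPD is not a sum of functions of single parents, so it is not a voter CPD. ∎

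**Corollary 12.** *Let $\mathcal G$ have maximal indegree $d$, and let $k\ge d+2$. Consider the nondegenerate BNs on $\mathcal G$ for which every reduction satisfies (D3).*

1. *They are exactly the nondegenerate voter networks if and only if $\mathcal G$ has no shortcut and no diamond.*
2. *The attractive ones are exactly the nondegenerate voter networks with nonnegative weights if and only if $\mathcal G$ has no shortcut.*

The condition in the first statement holds for all polytrees. The condition in the second holds for all layered DAGs whose edges join consecutive layers.

## 4. Examples and special cases

### 4.1. Reversible trees

Consider a BN on a rooted tree in which $(X_v,X_w)$ and $(X_w,X_v)$ have the same law for every edge. All vertices then have the same law $\mu$, and each edge has one transition matrix $K$ for both directions. The edge is *equal input* if
$$K(x,y)=\lambda\mathbf 1\{x=y\}+(1-\lambda)\mu(y)$$
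for some real $\lambda$.

**Corollary 13.** *Assume in addition that adjacent variables are never independent. Every reduction satisfies (D1) if and only if all edges, with at most one exception, are equal input.*

*Proof.* An equal input edge has $\lambda\ne0$, so it relays every pair and reveals none. Two leaks as in Theorem 9 end in different edges. Hence one exceptional edge is harmless.

For the converse, consider any edge and the symmetric function $J(x,y)=K(x,y)/\mu(y)$. Write $i\sim j$ if $J(i,y)=J(j,y)$ for all $y\notin\{i,j\}$. For $i\neq j$ this says that the edge does not reveal $\{i,j\}$.

The relation is transitive. If $i\sim j\sim l$ are distinct, the only equality that needs checking is $J(i,j)=J(l,j)$, and both sides equal $J(i,l)$. There is a single class exactly when $J$ is constant off the diagonal, that is, when the edge is equal input.

If there are two exceptional edges, choose two at minimal distance. The path between them, possibly empty, consists of equal input edges. The pairs revealed by the first edge form a connected graph on $\mathcal A$. As the relation of the second edge has several classes, it also reveals one of these pairs. This pair has two leaks starting at the inner endpoint of the first edge. ∎

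### 4.2. Non-homogeneous Markov chains

Without reversibility, every edge can be exceptional.

**Example 1.** Fix $a\in\mathcal A$ and distinct numbers $\lambda_j\in(0,1/2)$ for $j\ne a$. Start a chain $X_1,\dots,X_n$ from a positive distribution, and write $\mu_m$ for the law of $X_m$. Define recursively
$$\mathbb P(X_{m+1}=j\mid X_m=i)=\lambda_j\big(\mu_m(j)+\mathbf 1\{i=j\}\big),\qquad j\ne a,$$
and send the remaining positive mass to $a$.

Rows $j$ and $a$ differ by $\lambda_j(\mathbf 1_j-\mathbf 1_a)$, so no forward step reveals a pair containing $a$. Bayes' formula gives
$$\mathbb P(X_m=i\mid X_{m+1}=j)=\tfrac12\big(\mu_m(i)+\mathbf 1\{i=j\}\big),\qquad j\neq a,$$
so no backward step reveals a pair avoiding $a$. By Theorem 9, every reduction of this chain is a Markov chain, in general non-homogeneous.

No forward kernel is a voter CPD, because the $\lambda_j$ are distinct. A backward voter CPD would force $\mathbb P(X_m=i\mid X_{m+1}=a)=\mu_m(i)/2$ for all $i\neq a$. This is impossible, since $\mathbb P(X_{m+1}=a\mid X_m=i)$ takes distinct values for these $i$.

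### 4.3. Small state spaces

Both cases of Theorem 10 need a lower bound on $k$ in terms of $d$. Order $\mathcal A$. For $x\in\mathcal A^k$, let $\operatorname{sgn}(x)$ be the sign of $x$ if it is a permutation of $\mathcal A$, and $0$ otherwise. Put $\kappa(y\mid a)=(1+\mathbf 1\{y=a\})/(k+1)$, and fix a nonzero function $\psi$ on $\mathcal A$ with sum zero.

**Example 2** (attractive, $d=k$). Take paths $s\to u_l\to v$ for $l=1,\dots,k$, and give each $u_l$ the CPD $\kappa$. Let $K_v$ be a voter CPD with positive weights plus $\varepsilon\operatorname{sgn}(x)\psi(y)$. For small $\varepsilon>0$, the BN has full support and is attractive. It is not a voter network, since a voter CPD is determined by its values at non-injective $x$.

Suppose that $f$ merges $i$ and $j$. Exchanging these states in a permutation preserves its cell and its probability given $X_s$, and reverses its sign. So the added term has conditional mean zero given $U_{I(v)}$, and $f$ satisfies (D3).

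**Example 3** (no shortcut or diamond, $d=k^2$). Take paths $s\to t_{a,l}\to u_{a,l}\to v$ for $a\in\mathcal A$ and $l=1,\dots,k$. Give $t_{a,l}$ the CPD $\kappa$, and give $u_{a,l}$ the CPD $\frac12\kappa(y\mid a)+\frac12\mathbf 1\{y=x_{t_{a,l}}\}$.

Given $U_{I(v)}$ and $X_s=a$, the parents of $v$ are independent. By Lemma 6, each $X_{u_{a,l}}$ with this index $a$ has the law $\kappa(\cdot\mid a)$ conditioned on its fibre. Hence
$$\prod_{a'\in\mathcal A}\operatorname{sgn}(X_{u_{a',1}},\dots,X_{u_{a',k}})$$
has conditional mean zero for every non-injective $f$. Using this product in place of $\operatorname{sgn}$ in Example 2 gives another exception.

## 5. Discussion

For nondegenerate networks with enough states and without shortcuts or diamonds, requiring (D3) for all reductions is very restrictive. A CPD with $m$ parents has $(k-1)k^m$ free parameters, and only $k-1+m$ of them survive. Any other such network has two states whose merging either breaks the factorisation for some prior or makes a reduced CPD depend on the prior.

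Three questions remain. First, Theorem 11 shows that further networks exist on every DAG with a shortcut or a diamond, and Theorem 4 reduces their description to partitions of rank at most $d$, but we have not parametrised them. Second, for (D1) we have a criterion in terms of single edges only on rooted trees. Third, the exact number of states needed in Theorem 10 is open. In the attractive case, Example 2 leaves only $k=d+1$ undecided. Without diamonds, Example 3 leaves the range between $\sqrt d$ and $d+2$.

## Appendix A. Proofs

### A.1. Auxiliary remarks on the two-state model

Put $q_w=\nu_w(1)/(\nu_w(0)+\nu_w(1))\in(0,1)$. A non-source vertex without active parents equals $1$ with probability $q_w$. If $t$ is its only active parent, (5) becomes
$$\mathbb P(\xi_w=1\mid\xi_t)=q_w+\theta(\xi_t-q_w),\qquad\theta=\frac{\lambda_{tw}}{\nu_w(0)+\nu_w(1)+\lambda_{tw}}\ne0.\tag{7}$$
Along a path of such vertices, probabilities are transformed by injective affine maps. If the path starts at a source, the law at its end therefore varies with the prior.

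Now assume that all weights are positive. Let $T_1$ be a set of at least two children of a vertex $t$, none with an active parent other than $t$. Put $\rho_u=\lambda_{tu}/(\nu_u(0)+\nu_u(1))$ and
$$L=\prod_{u\in T_1}(1+\rho_u)-1,\qquad L_1=\prod_{u\in T_1}\Big(1+\frac{\rho_u}{q_u}\Big)-1,\qquad L_0=\prod_{u\in T_1}\Big(1+\frac{\rho_u}{1-q_u}\Big)-1 .$$
These numbers are positive. When $t$ is active,
$$\mathbb P(\xi_{T_1}\equiv1\mid\xi_t)=\frac{1+L_1\xi_t}{1+L}\prod_{u\in T_1}q_u,\qquad \mathbb P(\xi_{T_1}\equiv0\mid\xi_t)=\frac{1+L_0(1-\xi_t)}{1+L}\prod_{u\in T_1}(1-q_u).\tag{8}$$

**Lemma 14.** *In this situation,*
$$\frac L{L_1}+\frac L{L_0}<1.\tag{9}$$
*Moreover, suppose that $\beta\,\mathbb P(\xi_{T_1}\equiv1)+\gamma\,\mathbb P(\xi_{T_1}\equiv0)$ takes the same value for two different laws of $\xi_t$ and for $t$ inactive. Then $\beta=\gamma=0$.*

*Proof.* For $\emptyset\neq J\subseteq T_1$, let $\rho_J$, $q_J$ and $\bar q_J$ be the products over $J$ of $\rho_u$, $q_u$ and $1-q_u$. Then $L=\sum_J\rho_J$, $L_1=\sum_J\rho_J/q_J$ and $L_0=\sum_J\rho_J/\bar q_J$. By the Cauchy–Schwarz inequality,
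$$\frac{L^2}{L_1}+\frac{L^2}{L_0}\le\sum_J\rho_J(q_J+\bar q_J)<L,$$
since $q_J+\bar q_J\le1$, with strict inequality for $|J|\ge2$. This is (9).

For the second statement, put $\beta'=\beta q_{T_1}$ and $\gamma'=\gamma\bar q_{T_1}$. With $t$ inactive, the value is $\beta'+\gamma'$. With $t$ active, it is affine in the law of $\xi_t$, so it equals $\beta'+\gamma'$ conditionally on either value of $\xi_t$. By (8),
$$\beta'L_1=\gamma'L_0=(\beta'+\gamma')L .$$
If this common value is $m$, then $m/L_1+m/L_0=m/L$. By (9), $m=0$, and so $\beta=\gamma=0$. ∎

### A.2. Proof of Lemma 7

For the first statement, activate the vertices preceding $u$ on a path from a source to $u$. As there are no shortcuts, each non-source vertex of the path has exactly one active parent. The claim follows from (7).

For the second statement, let $c$ be the common value. We may assume that $T$ contains no source. Indeed, give each source $u\in T$ a new parent of its own, with weight $1$ and $\nu_u(0)=\nu_u(1)=1$. This preserves the hypotheses. Every law of $\xi_T$ in the enlarged model already occurs in the original one, with a suitable prior at $u$.

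Say that $W\subseteq N$ *reaches* $u\in T$ if it contains a path from a source to a parent of $u$. The set $N$ reaches all of $T$. Choose $W$ minimal under inclusion among the sets reaching at least two members of $T$. Then $W=P_1\cup P_2$, where $P_l$ is a path from a source to a parent $t_l$ of some $u_l\in T$, and $u_1\ne u_2$. We only use settings whose active set is contained in $W$.

**Case 1: no vertex of $W$ has two children in $T$.** Then $t_1\ne t_2$. We may assume that $t_2$ comes later in a topological order, so that $t_2\notin P_1$. Minimality has two consequences.

*(a) Every vertex of $W\cup\{u_1,u_2\}$ has at most one parent in $W$.* By symmetry, consider a non-source vertex $w$ on the path $P_1$ extended to $u_1$. Let $p$ be its predecessor there, and suppose that $p'\in W$ is another parent. No directed path contains both, so $p'\in P_2$ and $p\notin P_2$. Follow $P_2$ to $p'$, move to $w$, and continue along the first path to $u_1$. This shows that $W\setminus\{p\}$ reaches both $u_1$ and $u_2$, a contradiction.

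*(b) No other member $u$ of $T$ has a parent in $W$.* Such a parent would differ from $t_2$. Then $W\setminus\{t_2\}$ would reach $u$ and $u_1$.

By (b), the other members of $T$ are independent of everything else and have fixed laws. Absorbing their positive probabilities into the coefficients, we obtain $\mathbb E\,\Phi(\xi_{u_1},\xi_{u_2})=0$ in all our settings, where
$$\Phi(h_1,h_2)=\beta'h_1h_2+\gamma'(1-h_1)(1-h_2)-c$$
and $\beta',\gamma'$ are positive multiples of $\beta,\gamma$. If $\xi_{u_1}$ and $\xi_{u_2}$ are independent with means $h_1$ and $h_2$, this says $\Phi(h_1,h_2)=0$.

Activate only $P_1$. Then $u_2$ has no active parent, while the law of $\xi_{u_1}$ varies with the prior. Hence $\Phi(\cdot,q)\equiv0$ for $q=q_{u_2}$. Since $\Phi$ is symmetric and affine in each argument,
$$\Phi(h_1,h_2)=(\beta'+\gamma')(h_1-q)(h_2-q).$$
We show that $\beta'+\gamma'=0$.

If $P_1$ and $P_2$ are disjoint, activate both. By (a), the two variables are independent. The two priors can be chosen so that $h_1\ne q$ and $h_2\neq q$, which gives the claim.

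Otherwise, by (a), the paths meet in a common initial segment, ending at a vertex $z$. Activate $W$. Given $\xi_z=\varepsilon$, the two variables are independent, with means $h_1(\varepsilon)$ and $h_2(\varepsilon)$. Since the law of $\xi_z$ varies with the prior,
$$\Phi(h_1(\varepsilon),h_2(\varepsilon))=0\qquad\text{for }\varepsilon=0,1 .$$
Deactivating the common segment gives a third zero $(h_1(*),h_2(*))$ of $\Phi$.

For each $l$, the numbers $h_l(0),h_l(1),h_l(*)$ are distinct. Indeed, at the first vertex $w$ after $z$ on the way to $u_l$, the three means are
$$q_w-\theta q_w,\qquad q_w+\theta(1-q_w),\qquad q_w,$$
and the subsequent maps are injective. So each factor $h_l-q$ vanishes at no more than one of the three zeros. Again $\beta'+\gamma'=0$.

Thus $\Phi\equiv0$. Evaluating at $(1,0)$, $(1,1)$ and $(0,0)$ gives $c=\beta'=\gamma'=0$.

**Case 2: some $t\in W$ has at least two children in $T$.** Then all weights are positive. Let $T_1$ be the set of children of $t$ in $T$. By minimality, $W$ is a single path from a source to $t$. Every member of $T$ has at most one parent on this path. Also, at most one member has a parent in $W\setminus\{t\}$.

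If no member has such a parent, the members of $T\setminus T_1$ contribute only constant positive factors. Lemma 14 then gives $\beta=\gamma=0$.

Otherwise, let $u\in T\setminus T_1$ have the parent $z\in W\setminus\{t\}$. Put
$$\beta'=\beta\prod_{w\in T\setminus\{u\}}q_w,\qquad\gamma'=\gamma\prod_{w\in T\setminus\{u\}}(1-q_w).$$
With $W\setminus\{t\}$ active, we have $\beta'h+\gamma'(1-h)=c$, where $h=\mathbb P(\xi_u=1)$ varies with the prior. Hence $\beta'=\gamma'=c$.

Suppose that $c\ne0$. By (8), every one of our settings with $t$ active then satisfies
$$L_1\,\mathbb P(\xi_u=\xi_t=1)+L_0\,\mathbb P(\xi_u=\xi_t=0)=L.\tag{10}$$

If $z$ is the predecessor of $t$ on $W$, apply Lemma 14 to $z$ and its children $\{u,t\}$, using the active sets $W$ and $\{t\}$. By (10) it gives $L_1=L_0=0$, which is false.

If $z$ is not the predecessor of $t$, activate all of $W$ except that predecessor. Then $\xi_t$ has mean $q_t$ and is independent of $\xi_u$, whose law still varies with the prior. So (10) gives $L_1q_t=L=L_0(1-q_t)$, contradicting (9).

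Therefore $c=0$, and $\beta=\gamma=0$. ∎
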